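# Polynomial-time Separation for Network Synthesis with Normal Skew-supermodular Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hau, Hirai, and Tsuchimura extended the Gomory-Hu theorem on network synthesis to symmetric, normal (subadditive), skew-supermodular cut requirements, for tree-metric costs. They left open whether the cut-covering polyhedron of such a function, given by an evaluation oracle, admits polynomial-time separation and optimization.

We answer both questions affirmatively. For this class of requirements, network synthesis is therefore polynomially solvable for all nonnegative costs, and survivable network design has a deterministic 2-approximation. The proof rests on a rigidity theorem for these functions.

## 1 Introduction

Let $V$ be a set of $n$ nodes, and let $K_V$ be the complete graph on $V$. A *requirement function* is a function $f:2^V\to\mathbf Z_+$ with $f(\emptyset)=0$ and $f(S)=f(V\setminus S)$ for all $S$. Write $\delta S$ for the set of edges leaving $S$, and put

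$$\mathrm{Cover}(f):=\{x\in\mathbf R_+^{E(K_V)}\mid x(\delta S)\ge f(S)\ \ (S\subseteq V)\}.$$

The *network synthesis problem* NSP$[f]$ asks for a point of $\mathrm{Cover}(f)$ of minimum cost, for given nonnegative edge-costs. Gomory and Hu [7] solved it for uniform costs and pairwise flow requirements.

A requirement function is *skew-supermodular* if

$$f(S)+f(T)\le\max\{f(S\cap T)+f(S\cup T),\ f(S\setminus T)+f(T\setminus S)\}\quad(S,T\subseteq V).\tag{1.1}$$

It is *normal* if in addition $f(S\cup T)\le f(S)+f(T)$ for disjoint $S,T$. Hau, Hirai, and Tsuchimura introduced this class and proved the following.

**Theorem 1.1** ([9]). *If $f$ is normal skew-supermodular and the cost is a tree metric, then* NSP$[f]$ *has a half-integral optimal solution, which can be found in polynomial time from an evaluation oracle of $f$.*

For general costs they obtained a randomized $O(\log n)$-approximation. They left open whether $\mathrm{Cover}(f)$ can be separated efficiently, and whether NSP$[f]$ is polynomially solvable [9, Section 2]. Our main result settles both questions.

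**Theorem 1.2.** *Let $f$ be a normal skew-supermodular requirement function given by an evaluation oracle, and let $x\ge0$ be rational. There is a deterministic algorithm that finds a set $S$ with $x(\delta S)<f(S)$, or decides that $x\in\mathrm{Cover}(f)$. Its running time and number of oracle calls are polynomial in $n$, the encoding length of $x$, and $\log(2+\max f)$.*

The degree of the polynomial is a very large absolute constant. The algorithm does not maximize $f(S)-x(\delta S)$. Indeed, finding a *most* violated cut needs exponentially many oracle calls in this class (Proposition 2.2).

The main tool is a structure theorem. For $w\in\mathbf R^V$ write $w(S):=\sum_{v\in S}w(v)$. We say that $f$ is *$\varepsilon$-flat via $w$* if $w(V)=0$ and $\big|f(S)-|w(S)|\big|\le\varepsilon$ for all $S$. The function $|w(S)|$ is the cut requirement for shipping one commodity with supplies $w$.

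For $\varepsilon>0$, an *$\varepsilon$-dipole* is a quadruple of pairwise disjoint sets $(A_1,B_1,A_2,B_2)$ with

$$f(A_i)\ge C_1\varepsilon,\qquad f(A_i\cup B_i)\le\varepsilon\quad(i=1,2),\qquad f(A_1\cup A_2)\ge f(A_1)+f(A_2)-\varepsilon,$$

where $C_1$ is a sufficiently large absolute constant. Thus $A_1,A_2$ behave like two sources, and $B_1,B_2$ like sinks that cancel them.

**Theorem 1.3.** *If a normal skew-supermodular requirement function has three node-disjoint $\varepsilon$-dipoles, then it is $O(\varepsilon)$-flat.*

The hypothesis involves a constant number of values of $f$. The conclusion controls all values, with an error independent of $n$.

Section 2 reviews earlier work and derives the applications. Section 3 proves Theorems 1.3 and 1.2.

## 2 Related work and application

**Related work.** A requirement function is *proper* if $f(S\cup T)\le\max\{f(S),f(T)\}$ for disjoint $S,T$. Proper functions are normal skew-supermodular, and they include the requirements of Steiner networks and $T$-joins. For them it suffices to test the cuts of a Gomory-Hu tree. This is due to Padberg and Rao [15] for odd cuts, and to Gabow, Goemans, and Williamson [5] in general. The normal class is larger. It contains the functions $|w(S)|$ for integral $w$ with $w(V)=0$. Moreover, every skew-supermodular requirement function becomes normal when a large constant is added on all nonempty proper subsets.

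Jain's algorithm [13] applies to skew-supermodular functions, provided that its linear programs can be solved. The covering algorithms of Bérczi, Chandrasekaran, Király, and Kulkarni [2] assume maximization oracles. Hirai [10] uncrosses a given dual solution using only an evaluation oracle. Hirai and Nitta [11] treat integer synthesis with tree-metric costs. To our knowledge, no polynomial-time separation algorithm was known for the normal class.

We use the stability theorem of Kalton and Roberts [14], the decomposition theorem of Carr and Vempala [3], and standard facts on the ellipsoid method and submodular functions [8]. The counting argument in Lemma 3.5 adapts the terminal-cut technique of Chandrasekaran and Chekuri [4] and of Beideman, Chandrasekaran, and Wang [1].

**Application to network design.** Given integral bounds $0\le l\le u\le+\infty$, the *survivable network design problem* SND$[f;l,u]$ asks for a minimum-cost integral $x\in\mathrm{Cover}(f)$ with $l\le x\le u$.

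**Theorem 2.1.** *Let $f$ be a normal skew-supermodular requirement function given by an evaluation oracle, and let the costs be nonnegative and rational. Then* NSP$[f]$ *and the LP-relaxation of* SND$[f;l,u]$ *are solvable in polynomial time, and* SND$[f;l,u]$ *has a deterministic polynomial-time 2-approximation algorithm.*

*Proof.* By Theorem 1.2 and [8], we can compute an optimal vertex $x$ of the relaxation. Fix $\lfloor x\rfloor$, and apply Jain's iterative rounding [13] to the edges with fractional value, allowing one more copy of each. Each residual linear program is separated by applying Theorem 1.2 to the query point plus the fixed capacities. The total cost is at most that of $\lfloor x\rfloor+2(x-\lfloor x\rfloor)\le 2x$. □

This improves the factor $O(\log n)$ of [9] to $1$ for NSP$[f]$ and to $2$ for its integer version, and it allows capacity bounds.

The following consequence of a construction of Ishii and Makino [12] explains why separation cannot go through maximization.

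**Proposition 2.2.** *Any deterministic algorithm that maximizes normal skew-supermodular requirement functions needs $2^{\Omega(n)}$ oracle calls. Hence so does finding a most violated cut, even for $x=0$.*

*Proof.* Let $g_0(S):=|S|$. For $|R|=2k<n$, let $g_R(S):=2k-|S|$ if $S\subseteq R$ and $|S|>k$, and let $g_R(S):=|S|$ otherwise. By [12, Section 3], these functions satisfy $g(S)+g(T)\ge g(S\setminus T)+g(T\setminus S)$. For a suitable $k$, distinguishing $g_0$ from all $g_R$ takes $2^{\Omega(n)}$ calls.

Put $f(S):=2n-\min\{g(S),g(V\setminus S)\}$ for $\emptyset\ne S\ne V$. For a crossing pair, (1.1) follows by applying the inequality for $g$ to the two sides attaining the minima. For other pairs it follows from symmetry. The values lie in $[n,2n]$, so $f$ is normal. Finally, $\max f$ is $2n-1$ for $g_0$ and $2n$ for $g_R$. □

## 3 Proof

Throughout, $f$ is normal skew-supermodular. Put $d(S):=x(\delta S)$, and call $S$ *violated* if $d(S)<f(S)$. Let $x(A,B)$ be the total capacity between disjoint sets $A,B$. Let $\lambda(u,v)$ be the minimum capacity of a cut separating $u$ and $v$. Write $[A,B]:=\{S\mid A\subseteq S\subseteq B\}$. Modular functions may have a constant term.

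All constants hidden in $O(\cdot)$ are absolute. The constants $C_1,C_2,C_3,\Gamma$ are fixed in this order. No hidden constant depends on $\Gamma$.

For disjoint $A,B$ define

$$\kappa(A,B):=f(A)+f(B)-f(A\cup B)\ge0.$$

By normality and symmetry, each of $f(A),f(B),f(A\cup B)$ is at most the sum of the other two. We use this without mention. For pairwise disjoint $S,A,B$, (1.1) gives

$$f(S\cup A)+f(S\cup B)>f(A)+f(B)\ \Longrightarrow\ f(S\cup A)+f(S\cup B)\le f(S)+f(S\cup A\cup B).\tag{3.1}$$

The Kalton-Roberts theorem [14] states the following. If a function $p$ on a set algebra has $p(\emptyset)=0$ and $|p(A\cup B)-p(A)-p(B)|\le\varepsilon$ for disjoint $A,B$, then $|p-w|\le45\varepsilon$ for some additive $w$.

### 3.1 Rigidity

**Lemma 3.1.** *Let $S,A,B$ be pairwise disjoint.*

(1) *If $\kappa(S,A)+\kappa(S,B)<2f(S)$, then $\kappa(A,B)+\kappa(S,A\cup B)\le\kappa(S,A)+\kappa(S,B)$.*

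(2) $0\le f(S\cup A)-\max\{f(S\cup A\cup B)-f(B),\ f(S)-f(A)\}\le\kappa(A,B)$.

*Proof.* Statement (1) is a rewriting of (3.1). In (2), the first inequality follows from normality and symmetry. The second is (1.1) for $S\cup A$ and $A\cup B$. □

**Lemma 3.2.** *Let $W$ be the set of nodes outside an $\varepsilon$-dipole. There is $w\in\mathbf R^W$ with $f(S)=|w(S)|+O(\varepsilon)$ for all $S\subseteq W$.*

*Proof.* Here $C_1\ge8$ suffices. For $S\subseteq W$, apply (1.1) to $S\cup A_1\cup B_1$ and $A_1\cup A_2$. Its left side is at least $f(S)+f(A_1)+f(A_2)-2\varepsilon$. Its two alternatives give, respectively,

$$\kappa(S,A_2)\le3\varepsilon\quad\text{or}\quad\kappa(S,B_1)\le3\varepsilon.$$

Call $S$ a *plus* set if the first inequality holds, and a *minus* set otherwise. Put $p(S):=f(S)$ for plus sets and $p(S):=-f(S)$ for minus sets.

We have $\kappa(A_2,B_1)>12\varepsilon$. Otherwise Lemma 3.1(1) for $(A_2,A_1,B_1)$ gives $\kappa(A_1,B_1)\le13\varepsilon$, whereas $\kappa(A_1,B_1)\ge(2C_1-2)\varepsilon$. Hence Lemma 3.1(1) for $(S,A_2,B_1)$ shows

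$$\kappa(S,A_2)\le6\varepsilon\ \text{ and }\ \kappa(S,B_1)\le6\varepsilon\ \Longrightarrow\ f(S)\le6\varepsilon.\tag{3.2}$$

Let $S,T\subseteq W$ be disjoint plus sets. Lemma 3.1(1) for $(A_2,S,T)$ gives $\kappa(S,T)\le6\varepsilon$ and $\kappa(S\cup T,A_2)\le6\varepsilon$. By (3.2), $S\cup T$ is a plus set or $f(S\cup T)\le6\varepsilon$. In both cases

$$p(S\cup T)=p(S)+p(T)+O(\varepsilon).\tag{3.3}$$

The same holds for two minus sets, with $B_1$ in place of $A_2$.

Since $f(W)\le2\varepsilon$, we have $p(S)+p(W\setminus S)=O(\varepsilon)$ for all $S\subseteq W$. For equal signs this is (3.3), and for different signs it follows from $|f(S)-f(W\setminus S)|\le2\varepsilon$. In a partition of $W$ into three sets, two have the same sign. So the three values of $p$ sum to $O(\varepsilon)$. Therefore (3.3) holds for all disjoint $S,T\subseteq W$, and the Kalton-Roberts theorem gives $w$. □

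**Proof of Theorem 1.3.** The hidden constants in this proof do not depend on $C_1$. Let $V_1,V_2$ be the node sets of two of the dipoles, and let $V_0:=V\setminus(V_1\cup V_2)$. Let $A,B\subseteq V_0$ be the sets $A_1,B_1$ of the third dipole. Lemma 3.2 gives $w_1$ on $V_0\cup V_1$ and $w_2$ on $V_0\cup V_2$. Choose their signs so that $w_1(A),w_2(A)>0$.

We claim that $w_1(S)=w_2(S)+O(\varepsilon)$ for $S\subseteq V_0$. First let $S\cap A=\emptyset$, and put $a:=w_1(S)$, $b:=w_2(S)$, $c:=f(A)$. Then $|a|=|b|+O(\varepsilon)$ and $|a+c|=|b+c|+O(\varepsilon)$. If $a,b$ have opposite signs, this forces $\min\{|a|,c\}=O(\varepsilon)$. Since $c\ge C_1\varepsilon$, we get $a=O(\varepsilon)$. So $a=b+O(\varepsilon)$ in any case. For $S\subseteq A$, argue with $A\setminus S$ in place of $A\cup S$. A general $S$ is the union of two such sets, and the claim follows.

Let $w$ equal $w_1$ on $V_0\cup V_1$ and $w_2$ on $V_2$. Then $f=|w|+O(\varepsilon)$ on the subsets of $V_0\cup V_1$ and on those of $V_0\cup V_2$. As $f(V_2)=f(V_0\cup V_1)\le2\varepsilon$, we have $w(V)=O(\varepsilon)$. After changing one coordinate, we may assume $w(V)=0$.

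Put $P:=\{v\mid w(v)\ge0\}$ and $N:=V\setminus P$. Because of $A$ and $B$, both $w(P\cap V_0)$ and $-w(N\cap V_0)$ are at least $(C_1-O(1))\varepsilon$.

Let $S\subseteq P$, and put $S_i:=S\cap V_i$ and $S':=(P\cap V_0)\setminus S_0$. One of $f(S_0),f(S')$ is at least $(C_1/2-O(1))\varepsilon$. In the first case apply Lemma 3.1(1) to $(S_0,S_1,S_2)$. In the second apply it to $(S',S_0\cup S_1,S_2)$. Either way the two values of $\kappa$ in its hypothesis are $O(\varepsilon)$, and we obtain $f(S)=w(S)+O(\varepsilon)$. Likewise $f(S)=-w(S)+O(\varepsilon)$ for $S\subseteq N$.

For arbitrary $S$, Lemma 3.1(2) for $(S\cap N,\,S\cap P,\,P\setminus S)$ now gives

$$f(S)=\max\{f(N\setminus S)-f(P\setminus S),\ f(S\cap N)-f(S\cap P)\}+O(\varepsilon)=|w(S)|+O(\varepsilon).\qquad□$$

**Lemma 3.3.** *Suppose we are given pairwise disjoint sets, called atoms, on each of which $f\le\varepsilon$, where $\varepsilon>0$. Then $f$ is $O(\varepsilon)$-flat, or $\kappa(A,B)<C_2\varepsilon$ for all disjoint unions of atoms $A,B$.*

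*Proof.* All sets in this proof are unions of atoms. Suppose $\kappa(A,B)\ge C_2\varepsilon$, with $A\cup B$ minimal. For an atom $b\subseteq B$ we have $\kappa(A,B\setminus b)<\kappa(A,B)$. This says that the first alternative of (1.1) fails for $A\cup(B\setminus b)$ and $B$. The second alternative yields $f(A\cup B)+f(B)\le f(A)+2\varepsilon$. Adding the symmetric inequality, we get $f(A\cup B)\le2\varepsilon$. Hence $f(A)\ge(C_2/2-1)\varepsilon$.

Take a maximal $A_0\subseteq A$ with $f(A_0)\le\varepsilon$, and put $E:=A\setminus A_0$. By maximality, (3.1) applies to every $S\in[A_0,A]$ and any two atoms in $A\setminus S$. So $f$ is supermodular on $[A_0,A]$, which gives $\kappa\le4\varepsilon$ for disjoint subsets of $E$. By the Kalton-Roberts theorem, $f=w+O(\varepsilon)$ on the subsets of $E$, for an additive $w$. Construct $E'\subseteq B$, and $w$ on $E'$, in the same way. Then $f(E\cup E')\le4\varepsilon$.

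Put $m:=f(E)\ge(C_2/2-2)\varepsilon$, so that $f(E')=m+O(\varepsilon)$. Every atom has weight $O(\varepsilon)$. So there are disjoint $A_1,\dots,A_6\subseteq E$ and disjoint $B_1,\dots,B_6\subseteq E'$, each of weight $m/7+O(\varepsilon)$. We have

$$f(A_i\cup E')=f(E\setminus A_i)+O(\varepsilon)=6m/7+O(\varepsilon).$$

Lemma 3.1(2) for $(A_i,B_i,E'\setminus B_i)$ therefore gives $f(A_i\cup B_i)=O(\varepsilon)$. If $C_2$ is large enough, these twelve sets form three disjoint $O(\varepsilon)$-dipoles, and Theorem 1.3 applies. □

For $\rho>0$, a *$\rho$-class* is a class of the equivalence relation $\lambda(u,v)>\rho$. Contracting the edges of weight greater than $\rho$ in a Gomory-Hu tree [7] gives a tree whose nodes are the $\rho$-classes. A *branch* at a class $D$ is the union of the classes in a component of this tree minus $D$. Every branch has $d\le\rho$. We need the following fact.

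$(*)$ If some classes are marked, then at least half of the marked classes $D$ lie in pairwise disjoint sets $W_D$ with $d(W_D)\le2\rho$, where $W_D$ is the union of $D$ and some branches at $D$.

Indeed, the leaves of the smallest subtree containing the marked classes are marked. So at least half of the marked classes have degree at most two in this subtree. For each of these, let $W_D$ consist of $D$ and the branches at $D$ without marked classes.

Put $C_3:=C_1C_2+2$, and call a $\rho$-class $D$ *big* if $f(D)>C_3\rho$.

**Lemma 3.4.** *Suppose that no set with $d\le2\rho$ is violated. Then $f$ is $O(\rho)$-flat, or there are at most eleven big $\rho$-classes and $\kappa=O(\rho)$ for disjoint unions of the other $\rho$-classes.*

*Proof.* If there are at most eleven big classes, apply Lemma 3.3 to the others. Otherwise mark twelve of them. By $(*)$, six big classes $B_i$ lie in disjoint sets $A_i\cup B_i$ with $f(A_i\cup B_i)\le2\rho$, where $A_i$ is a union of branches. Then $f(A_i)\ge C_1C_2\rho$.

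Apply Lemma 3.3 to these branches, with $\varepsilon=\rho$. Either $f$ is $O(\rho)$-flat, or $\kappa(A_i,A_j)<C_2\rho$ for $i\ne j$. In the latter case we have three disjoint $C_2\rho$-dipoles, and Theorem 1.3 applies. □

### 3.2 Reduction to a flat function

From now on suppose $x\notin\mathrm{Cover}(f)$, and fix a violated set $X$ with $d(X)$ minimum. Thus

$$f(S)\le d(S)\quad\text{whenever }d(S)<d(X).\tag{3.4}$$

The set $X$ is used only in the analysis. To *guess* an object means to try all members of a polynomial-size list, computed in polynomial time, that contains it.

If $d(X)=0$, then by normality some connected component of the support of $x$ is violated. We test these components first. So assume $d(X)>0$.

**Lemma 3.5.** *We can guess $\mu_0>0$ and nonempty sets $s\subseteq X$ and $t\subseteq V\setminus X$ such that*

(1) *$d(S)\ge\Gamma\mu_0$ for all $S\in[s,V\setminus t]$, and*

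(2) *both $V\setminus(s\cup t)$ and $X\setminus s$ are unions of $\mu_0$-classes.*

*Proof.* Guess $\sigma:=\max\{\lambda(u,v)\mid u\in X,\ v\notin X\}>0$, and put $\rho:=\sigma/(3\Gamma)$. Let $\mathcal P$ be the set of pairs $(u,v)$ with $u\in X$, $v\notin X$, and $\lambda(u,v)>\rho$.

For $\mathcal Q\subseteq\mathcal P$, a *$\mathcal Q$-cut* is a set containing $u$ but not $v$ for every $(u,v)\in\mathcal Q$. Let $\lambda(\mathcal Q)$ be the minimum of $d$ over $\mathcal Q$-cuts. Call $\mathcal Q$ *decisive* if $\lambda(\mathcal Q)\ge\Gamma\sigma$ or every minimum $\mathcal Q$-cut is a $\mathcal P$-cut. The set $\mathcal P$ is decisive. Take a minimal decisive $\mathcal Q$, and put $m:=|\mathcal Q|$ and $\lambda':=\min\{\lambda(\mathcal Q),\Gamma\sigma\}$.

We show $m\le24\Gamma^2$, and may assume $m\ge5$. For $p\in\mathcal Q$, minimality gives a minimum $(\mathcal Q-p)$-cut $Y_p$ with $d(Y_p)<\Gamma\sigma$ that is not a $\mathcal P$-cut. It is not a $\mathcal Q$-cut either, since otherwise $\mathcal Q$ would not be decisive. Also $d(Y_p)\le\lambda'$.

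Let the *pattern* of a node $a$ be $\{p\mid a\in Y_p\}$. Let $N_j$ be the set of nodes whose pattern has size at least $j$. For $3\le j\le m-2$, $N_j$ is a $\mathcal Q$-cut. Hence

$$\sum_p d(Y_p)-\sum_{j=3}^{m-2}d(N_j)\le4\lambda'.$$

Every edge has a nonnegative coefficient on the left side. The coefficient is at least one if the two ends have different patterns and one of these patterns has size $1$ or $m-1$.

For $p=(u,v)$, either $u$ has pattern $\mathcal Q-p$ or $v$ has pattern $\{p\}$. Choose one such pattern, and let $Z_p$ be the set of all nodes having it. The sets $Z_p$ are disjoint, and $Z_p$ separates $u$ from $v$. So $m\rho<\sum_p d(Z_p)\le8\Gamma\sigma$, as required. In particular, we can guess $\mathcal Q$.

Suppose $\lambda(\mathcal Q)\ge\Gamma\sigma$. Put $\mu_0:=\sigma$. Let $s$ be the union of the $\sigma$-classes of the first members of the pairs in $\mathcal Q$, and define $t$ likewise from the second members. Since $X$ is a union of $\sigma$-classes, (1) and (2) hold.

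Otherwise compute a minimum $\mathcal Q$-cut $Y$. It is a $\mathcal P$-cut, so it agrees with $X$ on every $\rho$-class that $X$ splits. Mark each $\rho$-class containing $u\in Y$ and $v\notin Y$ with $\lambda(u,v)>3\rho$. For each set $W=W_D$ given by $(*)$,

$$3\rho<d(Y\cap W)\le2\rho+x(Y\cap W,W\setminus Y).$$

Hence at most $2d(Y)/\rho\le6\Gamma^2$ classes are marked. Guess the union $M$ of the marked classes that $X$ splits. Put $s:=M\cap Y$, $t:=M\setminus Y$, and $\mu_0:=3\rho$. Every pair separated by $X$ with $\lambda>3\rho$ lies in $M$. This proves (2). It also proves (1), because one such pair has $\lambda=\sigma=\Gamma\mu_0$. □

If there are at most eleven big $\mu_0$-classes, guess for each one outside $s\cup t$ whether it lies in $X$, and add it to $s$ or $t$ accordingly. Then contract $s$, $t$, and each remaining $\mu_0$-class to a single node. Contraction preserves the assumptions on $f$, as well as (3.4). We keep the notation $V,f,d,X$ for the contracted instance, regard $s,t$ as subsets of $V$, and put $\mathcal L:=[s,V\setminus t]$.

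**Lemma 3.6.** *After the contraction, $f$ is supermodular on $\mathcal L$, or $f$ is $O(\mu_0)$-flat.*

*Proof.* Apply Lemma 3.4 before the contraction, with $\rho=\mu_0$. This is allowed by (3.4). Flatness survives contraction, so assume the second alternative of that lemma.

Put $U:=V\setminus(s\cup t)$. Every node of $U$ has $f\le C_3\mu_0$. By the Kalton-Roberts theorem, $f=w+O(\mu_0)$ on the subsets of $U$, for an additive $w$. Lemma 3.1(2) gives

$$f(s\cup A)=\max\{f(t)-w(U\setminus A),\ f(s)-w(A)\}+O(\mu_0)\quad(A\subseteq U).\tag{3.5}$$

If $f>C_3\mu_0$ on all of $\mathcal L$, then $f$ is supermodular on $\mathcal L$ by (3.1).

Otherwise both terms in (3.5) are at most $O(\mu_0)$ for some $A$. Adding them gives $f(s)+f(t)\le w(U)+O(\mu_0)$. Also $f(s)+f(t)\ge f(U)$, so $f(s)+f(t)=w(U)+O(\mu_0)$. Put $w(s):=-f(s)$ and $w(t):=f(s)-w(U)$. Then (3.5) reads $f(s\cup A)=|w(s\cup A)|+O(\mu_0)$. We also have $f(A)=|w(A)|+O(\mu_0)$ for $A\subseteq U$. The remaining sets are complements of these. □

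In the first case, minimizing the submodular function $d-f$ over $\mathcal L$ finds a violated set. It remains to treat the flat case.

### 3.3 Computing the supplies

When $f$ is $e$-flat via $w$, call a set $S$ *positive* if $w(S)>2e$. For $A\subseteq A'$ and an ordering $v_1,v_2,\dots$ of $A'\setminus A$, the *greedy vector* is

$$y(v_i):=f(A\cup\{v_1,\dots,v_i\})-f(A\cup\{v_1,\dots,v_{i-1}\}).$$

**Lemma 3.7.** *Let $f$ be $e$-flat via $w$.*

(1) *If $S,T,S\cap T,S\cup T$ are positive, then $f(S)+f(T)\le f(S\cap T)+f(S\cup T)$.*

(2) *If $A,A',B$ are positive, $A\subseteq A'$, and $A'\cap B=\emptyset$, then $\kappa(A',B)\le\kappa(A,B)$.*

(3) *If all sets in $[A,A']$ are positive, then every greedy vector $y$ satisfies $f(A\cup T)\le f(A)+y(T)$ and $|y(T)-w(T)|\le2e$ for $T\subseteq A'\setminus A$.*

(4) *Let $A\subseteq A'$ be positive, and let $y$ be a greedy vector for an ordering in which the nodes with $w>0$ come first. Then $f(S)\le f(A)+y(S\setminus A)$ for every positive $S\in[A,A']$, with equality for $S=A'$. Also $|y(T)-w(T)|\le4e$ for $T\subseteq A'\setminus A$.*

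*Proof.* (1) We have

$$w(S)+w(T)-|w(S\setminus T)|-|w(T\setminus S)|=2\min\{w(S),w(T),w(S\cap T),w(S\cup T)\}>4e.$$

So the second alternative of (1.1) fails.

(2) Apply (1) to $A\cup B$ and $A'$.

(3) By (1), $f$ is supermodular on $[A,A']$. Hence $f(A\cup T)-f(A)\le y(T)\le f(A')-f(A'\setminus T)$, and both bounds are within $2e$ of $w(T)$.

(4) Put $M:=A\cup\{v\in A'\mid w(v)>0\}$. Statement (3) applies to both $[A,M]$ and $[M,A']$. Combine it with $f(S)\le f(S\cap M)+f(S\cup M)-f(M)$, which holds by (1). □

We call the vector in (4) the *sorted vector* of $[A,A']$.

**Lemma 3.8.** *Given a capacitated graph and $\nu>0$, we can compute in polynomial time a list of forests, each connecting all pairs with $\lambda(u,v)\ge\nu$. For every set $S$, some forest in the list has at most $2d(S)/\nu$ edges in $\delta S$.*

*Proof.* The vector $x/\nu$ is feasible for the cut relaxation of the Steiner forest problem on these pairs. For every nonnegative cost, the algorithm of Goemans and Williamson [6] returns a forest of cost at most twice the optimum of this relaxation. By the theorem of Carr and Vempala [3], we can therefore compute in polynomial time a convex combination of polynomially many such forests that is dominated by $2x/\nu$. Average over this combination. □

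We order the nodes of a forest tree by tree, each tree in depth-first preorder. If $j$ edges of a tree lie in $\delta S$, then an Euler tour of the tree crosses $\delta S$ exactly $2j$ times. So each of $S$ and its complement meets this tree in at most $j+1$ intervals of the order.

**Lemma 3.9.** *If the contracted $f$ is $O(\mu_0)$-flat, then we can guess a vector via which it is $O(\mu_0)$-flat.*

*Proof.* Let $e=O(\mu_0)$ be the least number such that $f$ is $e$-flat, say via $w$. Neither $e$ nor $w$ is known to the algorithm.

*Finding a set with large value.* We first guess a set $S$ with $f(S)>0$ and $f(S)\ge2000e$. If $e=0$, a singleton will do. Otherwise put $\nu:=e/c$, where the absolute constant $c$ is so large that the first alternative of Lemma 3.4, for $\rho=\nu$, contradicts the minimality of $e$. The hypothesis of that lemma holds by (3.4), so its second alternative holds.

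We can guess the $\nu$-classes, and forests connecting them, since they depend only on the position of $\nu$ among the values of $\lambda$. If some $\nu$-class has $f\ge2000e$, we are done. So suppose not. The union $U$ of the classes that are not big then has $f(U)=O(e)$, since its complement consists of at most eleven classes. Every union of classes inside $U$ has $f\le f(U)+O(\nu)$. Thus every union of $\nu$-classes has $f=O(e)$.

Apply Lemma 3.8 with the least value of $\lambda$ exceeding $\nu$, using the empty forest if there is none. For some forest in the list, $X$ is the disjoint union of some trees and at most $4d(X)/\nu$ intervals. The trees are unions of $\nu$-classes, so their total weight is $O(e)$.

Choose the sign of $w$ so that $w(X)\ge d(X)-e$. Since $d(X)\ge\Gamma\mu_0$, the intervals have total weight at least $d(X)/2$. For any $k$, some union of at most $k$ of them has weight at least $\min\{d(X)/2,\ k\nu/8\}$. This exceeds $2001e$ for an absolute constant $k$. We guess this union.

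*Estimating $w$.* Suppose we know a set $S$ with $m:=f(S)>0$ and $m\ge100e$. Choose the sign of $w$ so that $w(S)>0$. We compute $w'$ with

$$\|w'-w\|_1\le88e\|w\|_1/m.\tag{3.6}$$

Consider the nodes $v\notin S$. First let $f(\{v\})\ge m/10$. Then $\kappa(S,\{v\})\le3e$ if $w(v)>0$, and $\kappa(S,\{v\})\ge m/5-5e$ otherwise. Comparison with $m/10$ thus reveals the sign of $w(v)$. Put $w'(v):=\pm f(\{v\})$ accordingly, with error at most $e$.

Divide the other nodes outside $S$ into blocks as follows. Add nodes $v$ one at a time to the current block $B$, putting $w'(v):=f(S\cup B\cup\{v\})-f(S\cup B)$. Close the block as soon as the sum of $|w'|$ over it reaches $m/10$.

By induction, $|w'(T)-w(T)|\le2e$ for all subsets $T$ of a block. Indeed, when $v$ is added, every set in $[S,S\cup B\cup\{v\}]$ has weight at least

$$(m-e)-(m/10+2e)-(m/10+e)>2e,$$

so Lemma 3.7(3) applies. Thus each block contributes at most $4e$ to $\|w'-w\|_1$. Treat the nodes of $S$ in the same way, using $V\setminus S$ and $-w$.

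Each closed block, and each node with $f(\{v\})\ge m/10$, contributes at least $m/20$ to $\|w\|_1$. At most two blocks are not closed, and $\|w\|_1\ge m$. This proves (3.6).

Apply this procedure to the guessed set. Then $\|w'-w\|_1\le\|w\|_1/20$. So $S':=\{v\mid w'(v)>0\}$ has $f(S')\ge0.45\|w\|_1-e\ge0.4\|w\|_1\ge800e$. Applying the procedure again to $S'$ gives error at most $220e$. Finally, change one coordinate to make the sum zero. □

### 3.4 Cutting planes

Let $w$ now denote the guessed vector, and guess its sign so that $w(X)>0$. Then $f$ is $\mu$-flat via $w$, where $\mu$ is a fixed constant multiple of $\mu_0$. "Positive" now refers to $e=\mu$. We have $d\ge\Lambda:=\Gamma\mu_0$ on $\mathcal L$, and the choice of $\Gamma$ makes $\Lambda/\mu$ as large a constant as we need.

Put $r:=d-w$, and minimize $r$ over all subsets of $V$ by a minimum cut computation. A set with $r<-\mu$ is violated. So we may assume $r\ge-\mu$, and hence

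$$|w(S)|\le d(S)+\mu\quad(S\subseteq V).\tag{3.7}$$

We also have $r(X)<\mu$. Call $S\in\mathcal L$ *good* if $r(S)\le\Lambda/10$. Let $Z,Z'$ be good. By the submodularity of $r$ and $r\ge-\mu$, each of the following sets has $r\le\Lambda/5+3\mu$:

$$X,\quad Z,\quad X\cap Z,\quad X\cup Z,\quad(X\cup Z)\cap Z'.\tag{3.8}$$

They lie in $\mathcal L$, so they all have $w\ge\Lambda/2$.

Consequently, Lemma 3.7 bounds $f$ between consecutive good members of a chain. The difficulty lies below the first good member and above the last one. Call a positive subset of $X$ a *seed*. The next lemma provides a bound for the lower end whose failure reveals a seed.

**Lemma 3.10.** *Let $\mathcal C$ be a maximal chain in $\mathcal L$, and let $Z$ be its smallest good member. In polynomial time we can compute a modular function $g$ on $[s,Z]$, a function $\pi$ on $\mathcal L$, and a list of sets, with the following properties.*

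(1) *$g(Z)=f(Z)$, and $|g-w|\le13\mu$.*

(2) *$\pi$ is a modular function plus $1/8$ of the cut function of the subgraph induced by a subset of $Z$. For $S\in\mathcal C$, either $\pi(S)=0$, or $S\subsetneq Z$ and $r(S)-\pi(S)\ge\Lambda/4$.*

(3) *The list contains a seed, or*

$$f(X\cap Z)\le g(X\cap Z)+\pi(X).\tag{3.9}$$

*If a seed contained in $s$ is given, then we can ensure* (3.9).

*Proof.* We always take $g(S):=f(Z)-y(Z\setminus S)$ for a suitable vector $y$. If a seed $B\subseteq s$ is given, let $y$ be the sorted vector of $[B,Z]$, and let $\pi:=0$. Everything then follows from Lemma 3.7(4) and (3.8). Suppose that no seed is given.

*Construction.* Let $Q$ be the smallest member of $\mathcal C$ with $d(Q)\le2w(Q)$. Then $Q\subseteq Z$. For $v\in Q$ put $c(v):=\min\{d(S)\mid v\in S\subseteq Q\}$. Let $\nu$ be the least value of $c$ such that $w(\{v\in Q\mid c(v)\le\nu\})\ge w(Q)/2$. By (3.7), $\nu>0$. By the minimality of $\nu$,

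$$H:=\{v\in Q\mid c(v)\ge\nu\}\quad\text{has}\quad w(H)\ge w(Q)/2\ge d(Q)/4.$$

Contract $V\setminus Q$ to a root, and take a Gomory-Hu tree of the resulting graph. The maximal subtrees that hang from an edge of weight at most $\nu$ partition $\{v\in Q\mid c(v)\le\nu\}$ into sets $L_i$. The top node $v_i$ of $L_i$ satisfies $d(L_i)=c(v_i)\le\nu$.

Put $I:=\{i\mid w(L_i)>0\}$. For $J\subseteq I$ put $L_J:=\bigcup_{i\in J}L_i$, and let $T:=L_I$. Then $w(T)\ge w(Q)/2\ge\Lambda/4$.

Define three probability measures on $Q$:

- $q_1(v)$ is proportional to $x(\{v\},V\setminus Q)$;
- $q_2$ is supported on $H$ and is proportional to $w^+:=\max\{w,0\}$ there;
- $q_3$ is supported on $\{v_i\mid i\in I\}$, and $q_3(v_i)=w(L_i)/w(T)$.

Put

$$\pi(S):=\frac18\,x(Q\cap S,\,Q\setminus S)+\frac\Lambda{24}\,(q_1+q_2+q_3)(Q\setminus S).$$

Then $\pi(S)=0$ for $S\supseteq Q$. For $S\in\mathcal C$ with $S\subsetneq Q$, we have $r(S)>d(S)/2$ and $\pi(S)\le d(S)/8+\Lambda/8\le d(S)/4$. This proves (2).

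If $\nu\ge\mu$, let $y:=w$. If $\nu<\mu$, then $w(L_i)\le2\mu$ by (3.7). So we can partition $I$ into $I_1,I_2$ such that each $T_j:=L_{I_j}$ has weight at least $w(T)/3$. In this case define $y$ on $T_2$, $T_1$, and $Z\setminus T$ as the sorted vector of $[T_1,T]$, $[T_2,T]$, and $[T,Z]$, respectively. In both cases (1) holds.

For the list, apply Lemma 3.8 with parameter $\nu$ to the graph in which $V\setminus Q$ is contracted. For every interval of every resulting order, list the set of its nodes $v\in Q$ with $w(v)>0$.

Assume from now on that (3.9) fails. Put $R:=Q\setminus X$ and $\xi:=x(R,Q\setminus R)$.

*Claim: $\pi(X)=O(\min\{\mu,\nu\})$.* By (1) and (3.8), $f(X\cap Z)\le g(X\cap Z)+14\mu$. So $\pi(X)<14\mu$, which proves the claim if $\nu\ge\mu$. Let $\nu<\mu$. From $\pi(X)<14\mu$ we get $\xi=O(\mu)$ and $q_3(R)\le1/100$.

For $i\in I$ put $\xi_i:=x(L_i\cap X,L_i\setminus X)$, so that $\sum_i\xi_i\le\xi$. Let $W_i$ be the one of $L_i\cap X$ and $L_i\setminus X$ that does not contain $v_i$. Since $d(L_i\setminus W_i)\ge c(v_i)=d(L_i)$, we have $x(W_i,V\setminus L_i)\le\xi_i$, and so $d(W_i)\le2\xi_i$. By (3.7), every union of sets $W_i$ has weight $O(\mu)$. Therefore

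$$w(X\cap L_J)=\sum_{i\in J,\ v_i\in X}w(L_i)+O(\mu)\quad(J\subseteq I).\tag{3.10}$$

In particular $w(T\setminus X)\ge-O(\mu)$, so $(X\cap Z)\cup T$ is positive.

For $j=1,2$ put $J_j:=\{i\in I_j\mid\xi_i\le\nu\}$, and define $X_j:=X\cap T_j$ and $Y_j:=X\cap L_{J_j}$. At most $\xi/\nu$ indices have $\xi_i>\nu$. Any union of the corresponding sets $L_i$ thus has $d\le\xi$, and so has weight $O(\mu)$. By (3.10), both $X_j$ and $Y_j$ have weight at least

$$(1/3-1/100)\,w(T)-O(\mu)\ge\Lambda/20.$$

The sets $Y_1,Y_2$ are unions of the disjoint sets $X\cap L_i$ with $i\in J_1\cup J_2$. Each of these has $d\le2\nu$, and hence $f\le2\nu$ by (3.4). By Lemma 3.3, either $\kappa(Y_1,Y_2)=O(\nu)$, or $f$ is $O(\nu)$-flat via some $w'$.

Consider the latter case. If $w'(Y_1)$ and $w'(Y_2)$ had opposite signs, we would have $\kappa(Y_1,Y_2)\ge\Lambda/10-O(\mu)$. This is impossible, because $\kappa(Y_1,Y_2)\le3\mu$ for disjoint positive sets. So $\kappa(Y_1,Y_2)=O(\nu)$ in both cases.

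By Lemma 3.7(2), $\kappa(X_1,T_2)$ and $\kappa(T_1,X_2)$ are also $O(\nu)$. Normality and Lemma 3.7(4) now give

$$\begin{aligned}f(X\cap T)+f(T)&\le f(X_1)+f(T_2)+f(T_1)+f(X_2)\\&\le f(X_1\cup T_2)+f(T_1\cup X_2)+O(\nu)\\&\le2f(T)-y(T\setminus X)+O(\nu).\end{aligned}$$

Using Lemma 3.7(1) and (4), we obtain

$$\begin{aligned}f(X\cap Z)&\le f(X\cap T)+f((X\cap Z)\cup T)-f(T)\\&\le f(T)-y(T\setminus X)+y((X\cap Z)\setminus T)+O(\nu)\\&=g(X\cap Z)+O(\nu).\end{aligned}$$

As (3.9) fails, $\pi(X)=O(\nu)$. The claim is proved.

*The list contains a seed.* By the claim and $d(Q)\ge\Lambda$,

$$d(R)=\xi+q_1(R)\,d(Q)=O(\nu\,d(Q)/\Lambda),\qquad q_2(R)\le1/2.$$

The second inequality gives $w^+(H\setminus R)\ge d(Q)/8$. In each of the forests, $H$ lies in the tree containing the root. In one of them, only $O(d(Q)/\Lambda)$ edges leave $R$. There the nodes of this tree outside $R$ form $O(d(Q)/\Lambda)$ intervals.

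The nodes of $Q$ in one of these intervals therefore have $w^+\ge c'\Lambda$, for an absolute constant $c'>0$. The set listed for this interval lies in $Q\setminus R\subseteq X$, and its weight is at least $c'\Lambda>2\mu$. It is a seed. □

The setting is invariant under complementing all sets, exchanging $s$ and $t$, and negating $w$. So Lemma 3.10 has a counterpart for the largest good member of a chain. Call its seeds, which are subsets of $V\setminus X$, *upper seeds*. Call the original ones *lower seeds*.

**Proof of Theorem 1.2.** The algorithm tries all guesses. It stops a branch that exceeds its polynomial time bound or meets an undefined step, and it outputs only sets that it has checked to be violated. It thus suffices to show that some branch finds a violated set when $x\notin\mathrm{Cover}(f)$. By the preceding lemmas, we may assume the setting of this subsection.

Put $U:=V\setminus(s\cup t)$, and identify each $S\in\mathcal L$ with the incidence vector of $S\cap U$. Given $z\in[0,1]^U$, sorting its coordinates gives a maximal chain $\mathcal C$ in $\mathcal L$ whose convex hull contains $z$. If a member of $\mathcal C$ is violated, we are done. Otherwise we construct a submodular function

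$$\Phi=d-\Pi-G$$

on $\mathcal L$ that is nonnegative on $\mathcal C$. We call $\Phi$ *valid* if $f(X)\le G(X)+\Pi(X)$.

If $\mathcal C$ has no good member, put $G:=w+\mu$ and $\Pi:=0$. Then $\Phi$ is nonnegative on $\mathcal C$ and valid.

Otherwise let $Z_1\subset\dots\subset Z_m$ be the good members. Let $g,\pi$ be given by Lemma 3.10. Let $g',\pi'$ be given by its counterpart, written as functions on $[Z_m,V\setminus t]$ and $\mathcal L$, respectively. Let $y_j$ be the sorted vector of $[Z_j,Z_{j+1}]$. Put $\Pi:=\pi+\pi'$ and

$$G(S):=g(S\cap Z_1)+\sum_{j=1}^{m-1}y_j\big(S\cap(Z_{j+1}\setminus Z_j)\big)+g'(S\cup Z_m)-f(Z_m).$$

The function $G$ is modular. The function $d-\Pi$ is a cut function with nonnegative capacities plus a modular function. So $\Phi$ is submodular.

On the good members of $\mathcal C$ we have $G=f$ and $\Pi=0$, so $\Phi\ge0$ there. On the other members we have $G\le w+13\mu$, and at most one of $\pi,\pi'$ is nonzero. By Lemma 3.10(2), $\Phi\ge\Lambda/10-13\mu\ge0$ on these members as well.

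By (3.8), we may apply Lemma 3.7(1) to $X$ and $Z_1$, and then to $X\cup Z_j$ and $Z_{j+1}$ for $j=1,\dots,m-1$. Together with Lemma 3.7(4), this gives

$$f(X)\le f(X\cap Z_1)+\sum_{j=1}^{m-1}y_j\big(X\cap(Z_{j+1}\setminus Z_j)\big)+f(X\cup Z_m)-f(Z_m).$$

Hence $\Phi$ is valid unless (3.9) or its counterpart fails. Such a failure can occur only at an end for which no seed was given, and then the list for that end contains a seed.

Let $\ell$ be the affine function that agrees with $\Phi$ on $\mathcal C$. Then $\ell(z)\ge0$. By submodularity, $\ell\le\Phi$ on $\mathcal L$. If $\Phi$ is valid, then

$$\ell(X)\le d(X)-f(X)<0.$$

The function $\ell$ depends on $z$ only through $\mathcal C$, and it has polynomial encoding length. So does the number $d(X)-f(X)$. Therefore, for some polynomially bounded $b$, all points of $[0,1]^U$ within $\ell_\infty$-distance $2^{-b}$ of $X$ satisfy $\ell<0$ for every valid $\Phi$.

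Run the ellipsoid method on $[0,1]^U$, cutting off each query point $z$ by the inequality $\ell<0$. Valid cuts never remove the above neighborhood of $X$, whose volume is at least $2^{-b|U|}$. So after polynomially many iterations we have either found a violated set or used a function $\Phi$ that is not valid. In the latter case, the lists collected during the run contain a seed for an end that had none.

Guess this seed. Add it to $s$ if it is a lower seed, and to $t$ if it is an upper seed. Then start a new run. All assumptions of this subsection remain true, since $\mathcal L$ only shrinks and still contains $X$. Once both ends have seeds, every $\Phi$ is valid. Thus a violated set is found in at most three runs.

Each branch makes a constant number of guesses, so the total running time is polynomial. □

**Algorithm to find a violated set in Theorem 1.2.** The proof gives the following procedure.

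**step 1:** Test the connected components of the support of $x$.

**step 2:** Guess $\mu_0,s,t$ by Lemma 3.5. If there are at most eleven big $\mu_0$-classes, guess their sides. Contract.

**step 3:** Apply submodular function minimization to $d-f$ on $\mathcal L$, and test the result.

**step 4:** Guess $w$ by Lemma 3.9, and test a minimizer of $d-w$.

**step 5:** Run the ellipsoid method with the cuts $\ell$. Guess a seed from the collected lists and repeat, for at most three runs in all.

If no branch finds a violated set, then $x\in\mathrm{Cover}(f)$.

**Remark 3.11.** Inequality (1.1) and symmetry alone do not make separation tractable. With $g$ as in the proof of Proposition 2.2, consider the function equal to $1-\min\{g(S),g(V\setminus S)\}$ on nonempty proper subsets and to $0$ on $\emptyset$ and $V$. It satisfies (1.1), and deciding whether $x=0$ covers it takes $2^{\Omega(n)}$ oracle calls. This function takes negative values. The case of nonnegative skew-supermodular functions that are not normal is not settled here.
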